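\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem*{AssA}{Assumption (A)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\De}{\Delta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\lec}{\lesssim}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\rate}{\mathfrak r}
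\newcommand{\st}{\stackrel{\mathrm{st}}{\longrightarrow}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Rate-optimal estimation of mixed semimartingales\\ with arbitrarily irregular volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed semimartingale is the sum of a continuous It\^o semimartingale and a correlated fractional process with Hurst parameter $H$, each with its own stochastic volatility. Chong, Delerue and Mies [\textit{Ann.\ Statist.} \textbf{53} (2025) 219--244] found the optimal rates for estimating $H$ and the integrated volatilities from $n$ observations, assuming that volatility is as regular as an It\^o semimartingale. We remove this assumption. For all locally bounded predictable volatilities, we construct estimators that satisfy feasible central limit theorems at the same rates, with $n$ replaced by $n(\log\log n/\log n)^3$. This logarithmic factor is exactly the right one. Over $\alpha$-H\"older volatilities, it appears in the minimax rates if $\alpha<\frac12\wedge(1-H)$ and is absent otherwise. It is caused by volatility that oscillates in step with the sampling grid.
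\end{abstract}

\section{Introduction}

Mixed semimartingales \cite{CDL,CDM} extend the mixed fractional Brownian motion of \cite{Ch} to stochastic volatility. We write them as
\begin{equation}\label{model}
Y_t=Y_0+\int_0^t a_s\,\dd s+\int_0^t\sigma_s\cdot\dd B_s+K_H^{-1}\int_{-\infty}^t\Bigl((t-s)^{H-\frac12}-(-s)_+^{H-\frac12}\Bigr)\rho_s\cdot\dd B_s,
\end{equation}
where $H\in(0,1)\setminus\{\frac12\}$, $B$ is a two-dimensional Brownian motion, $a$, $\sigma$ and $\rho$ are predictable, and $K_H$ is the constant that makes the last term a standard fractional Brownian motion when $\rho$ is a fixed unit vector. Put $c_s=|\sigma_s|^2$, $\lambda_s=\sigma_s\cdot\rho_s$ and $\varpi_s=|\rho_s|^2$. Given $Y_{i\De_n}$ for $0\le i\le N=[T/\De_n]$, where $T$ is fixed and $\De_n\to0$, the task is to estimate
\[
\Theta_T=(H,C_T,\Lambda_T,\Pi_T),\qquad C_T=\int_0^Tc_s\,\dd s,\quad\Lambda_T=\int_0^T\lambda_s\,\dd s,\quad\Pi_T=\int_0^T\varpi_s\,\dd s.
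\]
Chong, Delerue and Mies \cite[Theorems 3.1 and 4.1]{CDM} constructed asymptotically mixed normal estimators with the rates $\rate_k(\De_n,H)$ of Table~\ref{tab} and proved that these rates are optimal. Their estimation theorem needs volatilities that are at least $\frac12$-H\"older continuous in mean, together with a semimartingale-type decomposition of the dominant one. They describe this as their most restrictive assumption and conjecture that their central limit theorems (CLTs) survive under rough volatility.

\begin{table}[ht]
\centering
\caption{The rates $\rate_k(\delta,H)$.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
$k$&Parameter&$H<\frac12$&$H>\frac12$\\\hline
1&$H$&$\delta^{1/2}$&$\delta^{1-H}$\\
2&$C_T$&$\delta^{2H-1/2}$ \ (for $H>\frac14$)&$\delta^{1/2}$\\
3&$\Lambda_T$&$\delta^{H}$&$\delta^{1-H}\log\delta^{-1}$\\
4&$\Pi_T$&$\delta^{1/2}\log\delta^{-1}$&$\delta^{3/2-2H}$ \ (for $H<\frac34$)
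\end{tabular}
\end{table}

How well can $\Theta_T$ be estimated if volatility has less regularity, or none? We answer this question for every H\"older exponent. Fix $\alpha\in[0,1]$, $R\ge2+4/T$ and a nondegenerate compact interval $\cH\subset(0,1)\setminus\{\frac12\}$. Let $\cP_\alpha$ be the class of all models \eqref{model} with $H\in\cH$ such that
\begin{gather}
|\sigma|\le R,\qquad|\rho|\le R,\qquad\E\int_0^Ta_s^2\,\dd s\le R,\label{bdd}\\
\E\bigl[1\wedge(|\lambda_t-\lambda_s|+|\varpi_t-\varpi_s|)\bigr]\le R|t-s|^\alpha,\qquad s,t\in[0,T],\label{hold}
\end{gather}
and such that $\Pi_T\ge1/R$ if $H<\frac12$ and $|\Lambda_T|\ge1/R$ if $H>\frac12$. For $\alpha=0$, condition \eqref{hold} is void.

\begin{Theorem}\label{thm:main}
Let $\alpha_*=\frac12\wedge(1-H)$, suppose that one of the following two cases applies, and set
\[
\delta^*_n=\begin{cases}\De_n&\text{if }\alpha\ge\alpha_*\text{ for all }H\in\cH,\\[1mm]
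\De_n\Bigl(\dfrac{\log\De_n^{-1}}{\log\log\De_n^{-1}}\Bigr)^3&\text{if }\alpha<\alpha_*\text{ for all }H\in\cH.\end{cases}
\]
Let $k\in\{1,2,3,4\}$, with $\cH\subset(\frac14,1)$ if $k=2$ and $\cH\subset(0,\frac34)$ if $k=4$. Then $\rate_k(\delta_n^*,H)$ is the minimax rate over $\cP_\alpha$ for the $k$th entry of $\Theta_T$. That is, there are estimators $\wh\Theta^n$ and a constant $c>0$ such that
\begin{gather*}
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\cP_\alpha}\PP\bigl(|(\wh\Theta^n-\Theta_T)_k|\ge A\,\rate_k(\delta^*_n,H)\bigr)=0,\\
\liminf_{n\to\infty}\inf_{\wt\Theta^n}\sup_{\cP_\alpha}\PP\bigl(|(\wt\Theta^n-\Theta_T)_k|\ge c\,\rate_k(\delta^*_n,H)\bigr)\ge\tfrac13,
\end{gather*}
where the infimum is over all estimators.
\end{Theorem}

Thus the polynomial rates of \cite{CDM} need no regularity at all. Their exact rates need precisely $\alpha\ge\alpha_*$, which for $H>\frac12$ is weaker than what was assumed there. Below $\alpha_*$, the price is the same for all $\alpha$, and one estimator, which depends on none of $\alpha$, $R$ and $\cH$, is optimal throughout. It obeys a feasible stable CLT for arbitrary locally bounded volatilities.

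The source of the logarithm is aliasing. A fractional kernel does not weight the instants of a sampling interval equally. A component of volatility with period $\De_n$ therefore changes the autocovariances of the increments, and a carefully chosen one imitates a change of $\Theta_T$ at all lags up to order $(\log\De_n^{-1}/\log\log\De_n^{-1})^3$. Conversely, a suitable combination of lags of this order cancels the effect of all such components at once.

The results closest to ours are those of \cite{CDM} and, for uncorrelated components and $H<\frac12$, of \cite{CDL}. The latter paper notes that its estimators stay consistent under rough volatility, while its CLTs need semimartingale regularity. The classical CLTs for a single modulated fractional process \cite{BCP} likewise need a H\"older exponent above $\frac12$ in the quadratic case. Other work on mixed models treats constant coefficients: \cite{MP} covers stable drivers, and \cite{CM,CS,CSXZ} develop likelihood theory with sharp constants. We know of no earlier minimax result for \eqref{model} with irregular volatility. Our estimator takes from Zhang \cite{Zh} the idea of cancelling a bias by combining realized variances at many scales, and our choice of scales is a form of Richardson extrapolation. Volatility oscillating at the sampling frequency appears in \cite{Re} as an obstruction to asymptotic equivalence in a semimartingale model with noise.

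Section~\ref{sec:clt} isolates the aliasing term in realized variances and gives a CLT for the rest (Theorem~\ref{thm:clt}). Section~\ref{sec:est} constructs the estimators and states their limit theory (Theorem~\ref{thm:est} and Corollary~\ref{cor}). The lower bounds are in Section~\ref{sec:lb}. Proofs occupy Sections~\ref{sec:proofs}--\ref{sec:mimic} and Appendix~\ref{app}.

Our results are asymptotic. The numerical constants in the estimator are chosen to keep the proofs short and are far too large for practical sample sizes. We do not treat jumps or irregular sampling. Throughout, $\lec$ hides constants that do not depend on $n$, and
\[
\De=\De_n,\quad d=H-\tfrac12,\quad\gamma=d\wedge2d,\quad H_*=H\wedge\tfrac12,\quad b=b(H)=\frac{2}{K_H(H+\frac12)}.
\]
The statistical error of a realized variance at scale $h$ will be $\eps(h)=h^{2H_*-1/2}=h^{\gamma+\alpha_*}$.

\section{Central limit theorem for multiscale realized variances}\label{sec:clt}

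We work on a filtered space with time set $\R$ that satisfies the usual conditions.

\begin{AssA}
The processes $a$, $\sigma$ and $\rho$ are predictable, $\int_0^Ta_s^2\,\dd s<\infty$ almost surely, $\sigma$ and $\rho$ are locally bounded on $[0,\infty)$, and $\rho$ is bounded by a constant on $(-\infty,0)$.
\end{AssA}

The model (2.1) of \cite{CDM} is the case where $\rho$ vanishes on $(-\infty,0)$, because the $C^1$ part of the kernel allowed there only contributes to the drift. The two-sided Gaussian model used for the lower bounds in \cite{CDM} is covered as well.

For $r\in\N$, consider
\[
U_r=\frac1r\sum_{i=r}^N\bigl(Y_{i\De}-Y_{(i-r)\De}\bigr)^2.
\]
Let $g_h(x)=x_+^d-(x-h)_+^d$ and, for $u\in(0,1)$,
\[
G_{1,r}(u)=2\sum_{j=0}^{r-1}(j+u)^d,\qquad G_{2,r}(u)=\sum_{j=0}^\infty g_r(j+u)^2.
\]
These functions have integrals $K_Hb\,r^{1+d}$ and $K_H^2r^{1+2d}$. Write $\ov G_{p,r}=G_{p,r}-\int_0^1G_{p,r}$ and $u_s=\lceil s/\De\rceil-s/\De$. We define the \emph{aliasing term} $A_r$ and the error $\xi_r$ by
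\begin{align}
A_r&=\frac1r\int_0^T\Bigl(K_H^{-1}\De^d\,\ov G_{1,r}(u_s)\lambda_s+K_H^{-2}\De^{2d}\,\ov G_{2,r}(u_s)\varpi_s\Bigr)\dd s,\label{alias}\\
U_r&=C_T+b\Lambda_T(r\De)^d+\Pi_T(r\De)^{2d}+A_r+\xi_r.\label{exp}
\end{align}
To describe $A_r$, put $\beta_1=0$, $\beta_2=d$, $\zeta_k=-2\pi\ii k$ and
\[
E_p(z)=\int_0^\infty\tau^{\beta_p}(1+\tau z)^de^{-\tau}\,\dd\tau\quad(\Re z\ge0),\qquad e_{p,j}=\binom dj\Gamma(j+\beta_p+1).
\]
Complex powers are principal values. Note that $|\binom dj|\gtrsim(j+1)^{-3/2}$ and $|e_{p,j}|\gtrsim1$.

\begin{Lemma}\label{lem:G}
For $p\in\{1,2\}$, $k\in\mathbb Z\setminus\{0\}$ and $J\ge1$,
\begin{gather}
\int_0^1G_{p,r}(u)e^{2\pi\ii ku}\,\dd u=-2\zeta_k^{-1-\beta_p}\Bigl(r^dE_p\bigl(\tfrac1{r\zeta_k}\bigr)-\Gamma(1+\beta_p+d)\zeta_k^{-d}\Bigr),\label{four}\\
\Bigl|E_p(z)-\sum_{j<J}e_{p,j}z^j\Bigr|\le(J+1)!\,|z|^J.\label{tay}
\end{gather}
Let $\wt G^d_{p,r}$ be the function with mean zero and Fourier coefficients $-2\zeta_k^{-1-\beta_p}r^dE_p(1/(r\zeta_k))$. Then $\ov G_{p,r}=G_p^*+\wt G^d_{p,r}$, where $G_p^*\in L^1(0,1)$ does not depend on $r$. Locally uniformly in $d$, and for $d'$ close to $d$,
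\begin{equation}\label{Gb}
\|G_p^*\|_1\lec1,\qquad\|\wt G^d_{p,r}\|_2\lec r^d,\qquad\|\wt G^d_{p,r}-\wt G^{d'}_{p,r}\|_2\lec|d-d'|\,r^{d+1/4}.
\end{equation}
\end{Lemma}

So $A_r$ consists of a multiple of $r^{-1}$ and an asymptotic series, in general divergent, in the powers $r^{d-1-j}$.

For the CLT, let $\nu=|\sigma|$ if $H>\frac12$ and $\nu=|\rho|$ if $H<\frac12$, and let $\cQ_T=\int_0^T\nu_s^4\,\dd s$. Let $\varrho_{x,x'}(t)$ be the covariance between the increments over $[t-x,t]$ and $[-x',0]$ of a standard fractional Brownian motion with index $H_*$. We write $\st$ for stable convergence in law and $\mathcal N$ for a standard normal vector independent of the original space.

\begin{Theorem}\label{thm:clt}
\begin{enumerate}
\item Uniformly over $H\in\cH$, over all models with \eqref{bdd} and over $r\le T/(2\De)$, we have $\E|\xi_r|\lec\eps(r\De)$. If \eqref{hold} holds too, then $\E|A_r|\lec\De^{\alpha-\alpha_*}\eps(\De)$ for each fixed $r$. Under (A) and \eqref{hold}, the last bound holds in the $O_\PP$ sense.
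\item Grant (A). Let $L=L_n$ be integers with $\delta=L\De\to0$ and either $L\equiv1$ or $L\to\infty$. Let $v_n$ be deterministic vector-valued measures on $L^{-1}\N\cap(0,x_0]$, for some fixed $x_0$, that converge weakly to $v$ and satisfy $\sup_n\int x^{-3/2}|v_n|(\dd x)<\infty$. Then
\[
\frac1{\eps(\delta)}\int\xi_{Lx}\,v_n(\dd x)\st(\cQ_T\Sigma_v)^{1/2}\mathcal N,\qquad\Sigma_v=\iint\frac2{xx'}\int_\R\varrho_{x,x'}(t)^2\,\dd t\;v(\dd x)v(\dd x')^\top.
\]
If $L\equiv1$, the integral in $t$ is replaced by the sum over $t\in\mathbb Z$.
\end{enumerate}
\end{Theorem}

The lemma and the theorem are proved in Appendix~\ref{app}.

\begin{Remark}
Theorem~\ref{thm:clt} settles the conjecture of \cite{CDM} on the H\"older scale. Up to boundary terms of order $\De^{2H_*}$, sample autocovariances are linear combinations of finitely many $U_r$. If \eqref{hold} holds with $\alpha>\alpha_*$, then $A_r$ is negligible, and the CLT in \cite[Theorem 2.1]{CDM} holds at time $T$.

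For $0<\alpha\le\alpha_*$, that CLT can fail. Let $p=1$ if $H>\frac12$ and $p=2$ otherwise. Since $G_{p,1}$ is not constant, there is $\phi(u)=\cos(2\pi ku+\omega)$ with $k\ge1$ and $\int_0^1\phi G_{p,1}\ne0$. Take $T=1$, $n_l=2^{l^2}$ and $(c,\lambda,\varpi)=(1,\frac12,1)$. Add a small multiple of the $\alpha$-H\"older function $\sum_ln_l^{-\alpha}\phi(-n_lt)$ to $\lambda_t$ if $p=1$, and to $\varpi_t$ if $p=2$. For $\De=1/n_l$ with $l$ large, earlier terms of the series contribute nothing to \eqref{alias}, and later ones are negligible. So $A_1$ is of exact order $\De^{\alpha-\alpha_*}\eps(\De)$. This example is deterministic and does not decide the conjecture for any particular stochastic model of rough volatility.
\end{Remark}

\section{Semiparametric estimation under irregular volatility}\label{sec:est}

We use the statistics $U_{Lx}$ for $x\in\cI\cup\cJ$, where $\cJ=L^{-1}\N\cap[2,6]$, and we put $\delta=L\De$. In the \emph{plain design}, $L=1$ and $\cI=\emptyset$. In the \emph{robust design},
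\begin{equation}\label{design}
m=2\Bigl\lceil\frac{10\log\De^{-1}}{\log\log\De^{-1}}\Bigr\rceil,\qquad L=60m^3,\qquad\cI=\{\tfrac12,\tfrac13,x_1,\dots,x_m\},\quad x_i=\frac{\lceil L/i^2\rceil}L.
\end{equation}
The cube is what keeps the $m$ lags $\lceil L/i^2\rceil$ distinct. For $z\in\cI$, let $\ell_z$ be the polynomial of degree $m+1$ with $\ell_z(1/z')=\mathbf 1_{\{z=z'\}}$ for $z'\in\cI$. Define
\[
\mathcal R_df(x)=f(x)-\sum_{z\in\cI}\ell_z(1/x)(z/x)^{1-d}f(z),\qquad\psi_d(x)=(x^\gamma\log x,\,1,\,x^d,\,x^{2d},\,x^{-1})^\top.
\]
Let $v^0_{n,d}(f)\in\R^5$ be the coefficient vector in the least squares regression of $\mathcal R_df$ on $\mathcal R_d\psi_d$ over $\cJ$. We identify linear functionals with measures. Then $v^0_{n,d}(\psi_d^\top)=I_5$, and in the robust design $v^0_{n,d}$ annihilates $x^{d-1-j}$ for $0\le j\le m+1$. As the series in \eqref{tay} diverges, this is not yet enough to remove the lowest Fourier modes of the aliasing term. We remove them by a small correction, the solution of the linear system \eqref{system}.

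\begin{Proposition}\label{prop:w}
Let $v_{n,d}$ consist of the first four coordinates of $v^0_{n,d}$, corrected as in Section~\ref{sec:w} in the robust design. Put $w_n(x)=x^{5/2}$ on $\cI$ and $w_n(x)=1/L$ on $\cJ$, so that $\sum_xw_n(x)x^{-3/2}\lec1$. The following holds for large $n$, uniformly for $d,d'$ in compact subsets of $(-\frac12,\frac12)\setminus\{0\}$.
\begin{enumerate}
\item[(W1)] $v_{n,d}(\psi_d^\top)=(I_4,0)$.
\item[(W2)] $|v_{n,d}(\{x\})|\lec w_n(x)$ and $|(v_{n,d}-v_{n,d'})(\{x\})|\lec(|d-d'|+o(1))w_n(x)$. Moreover, $v_{n,d}$ has a weak limit $v_d$.
\item[(W3)] In the robust design, $\bigl\|\int(Lx)^{-1}\wt G^d_{p,Lx}\,v_{n,d}(\dd x)\bigr\|_2\lec\De$ for $p=1,2$.
\end{enumerate}
\end{Proposition}

Since $d$ is unknown, we iterate. With $I=\lceil\log\De^{-1}\rceil$, start from
\[
d^{(0)}=\wt\gamma\vee\frac{\wt\gamma}2,\qquad\wt\gamma=\log_2\Bigl|\frac{U_{4I}-U_{2I}}{U_{2I}-U_I}\Bigr|.
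\]
For $j=0,\dots,I$, compute
\begin{equation}\label{iter}
(\wh\vartheta_0,\dots,\wh\vartheta_3)^\top=\int U_{Lx}\,v_{n,d^{(j)}}(\dd x),\qquad d^{(j+1)}=d^{(j)}+\wh\vartheta_0/\wh\vartheta_*,
\end{equation}
where $\wh\vartheta_*=\wh\vartheta_2$ if $d^{(j)}>0$ and $\wh\vartheta_*=2\wh\vartheta_3$ if $d^{(j)}<0$. With $\wh d=d^{(I+1)}$ and the coefficients from the last step, the estimator $\wh\Theta^n$ has the entries
\[
\wh H=\wh d+\tfrac12,\qquad\wh C=\wh\vartheta_1,\qquad\wh\Lambda=\wh\vartheta_2\,\delta^{-\wh d}/b(\wh H),\qquad\wh\Pi=\wh\vartheta_3\,\delta^{-2\wh d}.
\]
If any step is undefined, we set $\wh\Theta^n=0$. For $H<\frac12$ and $H>\frac12$, respectively, the normalized error is
\begin{align*}
\mathcal Z_n&=\biggl(\frac{2\Pi_T(\wh H-H)}{\delta^{1/2}},\ \frac{\wh C-C_T}{\delta^{2H-1/2}},\ \frac{\wh\Lambda-\Lambda_T}{\delta^H/b},\ \frac{\wh\Pi-\Pi_T-2\Pi_T(\wh H-H)\log\delta^{-1}}{\delta^{1/2}}\biggr)^\top,\\
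\mathcal Z_n&=\biggl(\frac{b\Lambda_T(\wh H-H)}{\delta^{1-H}},\ \frac{\wh C-C_T}{\delta^{1/2}},\ \frac{\wh\Lambda-\Lambda_T-\Lambda_T(\wh H-H)(\log\delta^{-1}-b'/b)}{\delta^{1-H}/b},\ \frac{\wh\Pi-\Pi_T}{\delta^{3/2-2H}}\biggr)^\top.
\end{align*}

\begin{Theorem}\label{thm:est}
Grant (A), and suppose that almost surely $\Pi_T>0$ if $H<\frac12$ and $\Lambda_T\ne0$ if $H>\frac12$. Put $\Sigma(H)=\Sigma_{v_d}$.
\begin{enumerate}
\item In the robust design, for every $H\in(0,1)\setminus\{\frac12\}$,
\begin{equation}\label{CLT}
\mathcal Z_n\st(\cQ_T\Sigma(H))^{1/2}\mathcal N.
\end{equation}
Moreover, $\mathcal Z_n=O_\PP(1)$ uniformly over $\cP_0$.
\item In the plain design, \eqref{CLT} holds under \eqref{hold} with $\alpha>\alpha_*$. If $\alpha\ge\alpha_*$ on $\cH$, then $\mathcal Z_n=O_\PP(1)$ uniformly over $\cP_\alpha$.
\end{enumerate}
\end{Theorem}

The conditions on $\Pi_T$ and $\Lambda_T$ are those of \cite{CDM}. If $H\le\frac14$ (resp.\ $H\ge\frac34$), the normalization of $\wh C$ (resp.\ $\wh\Pi$) does not tend to zero and this entry is inconsistent. The other three entries are unaffected, also at the values $H=\frac14$ and $H=\frac34$, which \cite[Theorem 3.1]{CDM} leaves out.

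\begin{Corollary}\label{cor}
The matrix $\Sigma(H)$ is positive definite and continuous in $H\neq\frac12$. Under the conditions for \eqref{CLT},
\[
\wh\cQ=\tfrac13\De^{1-4(\wh H\wedge\frac12)}\sum_{i=1}^N(Y_{i\De}-Y_{(i-1)\De})^4\stackrel{\PP}{\longrightarrow}\cQ_T>0.
\]
Hence $(\wh\cQ\,\Sigma(\wh H))^{-1/2}\mathcal Z_n$ is asymptotically standard normal.
\end{Corollary}

Since $\delta^{\wh H-H}\to1$ in probability, plugging in $\wh\Theta^n$ gives confidence intervals for all entries of Table~\ref{tab}.

\begin{Remark}
Robustness need not cost anything when volatility is regular. Let $\tau_n\to\infty$ arbitrarily slowly, and project the $k$th entry of the estimator of \cite{CDM} onto $[\wh\Theta^n_k\pm\tau_n\rate_k(\delta,\wh H)]$, using the robust design. Under the assumptions of \cite{CDM}, the projection is inactive with probability tending to one, so their CLT is retained. Under (A) alone, the error is $O_\PP(\tau_n\rate_k(\delta,H))$.
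\end{Remark}

\section{Statistical lower bounds}\label{sec:lb}

The lower bounds come from Gaussian models. Given deterministic functions with $c_t>0$ and $\lambda_t^2<c_t\varpi_t$, we take $Y_0=0$, $a=0$ and
\begin{equation}\label{gauss}
\sigma_t=(\sqrt{c_t},0),\qquad\rho_t=\Bigl(\lambda_t/\sqrt{c_t},\ \sqrt{\varpi_t-\lambda_t^2/c_t}\Bigr),\qquad t\in\R.
\end{equation}

\begin{Theorem}\label{thm:lb}
Let $k$ and $\delta_n^*$ be as in Theorem~\ref{thm:main}, and let $H$ be an interior point of $\cH$. For large $n$, there are two models of the form \eqref{gauss} in $\cP_\alpha$, with Hurst parameters $H$ and $H+O((\delta^*_n)^{\alpha_*})$, such that the laws of the observations have total variation distance at most $\frac13$, while the $k$th entries of $\Theta_T$ differ by $\gtrsim\rate_k(\delta_n^*,H)$.
\end{Theorem}

For $\alpha\ge\alpha_*$, this bound is due to \cite{CDM}. The new case is $\alpha<\alpha_*$. There, one of the two models has constant volatilities. The other has $\De$-periodic volatilities whose $\alpha$-H\"older seminorms tend to zero, so the logarithmic loss already occurs arbitrarily close to a mixed fractional Brownian motion.

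\section{Proof of Theorem \ref{thm:main}, Theorem \ref{thm:est}, Corollary \ref{cor} and Theorem \ref{thm:lb}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the plain design in the first case and the robust design in the second. Then $\delta\asymp\delta_n^*$, and the upper bound is the uniform tightness in Theorem~\ref{thm:est}. Under at least one of the two models in Theorem~\ref{thm:lb}, any estimator errs by at least half their separation with probability at least $\frac12(1-\frac13)$; see \cite[Chapter 2]{Ts}. The rates at the two Hurst parameters are asymptotically equal, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
By localization, we may assume \eqref{bdd} and argue on the event where $\Pi_T\ge1/R$ (if $H<\frac12$) or $|\Lambda_T|\ge1/R$ (if $H>\frac12$). All bounds below are uniform over the classes in the statement.

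\emph{The starting value.} By \eqref{Gb}, $|A_r|\lec\De^\gamma r^{-1}(1+r^d)$, which is $o((r\De)^\gamma)$ if $r\to\infty$. With $h=r\De$ and $r\in\{I,2I\}$, \eqref{exp} and Theorem~\ref{thm:clt} give
\[
U_{2r}-U_r=(2^\gamma-1)h^\gamma\bigl(b\Lambda_T\mathbf 1_{\{d>0\}}+\Pi_T\mathbf 1_{\{d<0\}}+o_\PP(1)\bigr).
\]
Hence $\wt\gamma\to\gamma$ and $d^{(0)}\to d$ in probability.

\emph{One step.} Put $(\vartheta_1,\vartheta_2,\vartheta_3)=(C_T,b\Lambda_T\delta^d,\Pi_T\delta^{2d})$. Let $\vartheta_*=\vartheta_2$ if $d>0$ and $\vartheta_*=2\vartheta_3$ if $d<0$, so that $|\vartheta_*|\asymp\delta^\gamma$. For $d'$ near $d$, set $\vartheta(d')=(\vartheta_*(d-d'),\vartheta_1,\vartheta_2,\vartheta_3)^\top$. Taylor's formula in the exponent gives, for $0<x\le6$,
\[
\vartheta_1+\vartheta_2x^d+\vartheta_3x^{2d}=(\vartheta(d')^\top,0)\,\psi_{d'}(x)+O\bigl(\delta^\gamma|d-d'|(|d-d'|+\delta^{|d|})x^{-3/2}\bigr).
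\]
In the robust design, insert $\ov G_{p,r}=G_p^*+\wt G^{d'}_{p,r}+(\wt G^d_{p,r}-\wt G^{d'}_{p,r})$ into \eqref{alias}. The first part is proportional to $1/r$ and vanishes under $v_{n,d'}$ by (W1). The other two are controlled by (W3) and by \eqref{Gb} and (W2). As $d-\gamma<\frac12$,
\[
\Bigl|\int A_{Lx}\,v_{n,d'}(\dd x)\Bigr|\lec\De^{\gamma+1}+\De^\gamma L^{d-3/4}|d-d'|\le o(\eps(\delta))+L^{-1/4}\delta^\gamma|d-d'|.
\]
Let $\xi_r'=\xi_r$ in the robust design and $\xi'_r=\xi_r+A_r$ in the plain design. The vector computed in \eqref{iter} from the current value $d'$ is then
\begin{equation}\label{step}
\wh\vartheta=\vartheta(d')+\int\xi'_{Lx}\,v_{n,d'}(\dd x)+O\bigl(\delta^\gamma|d-d'|(|d-d'|+o(1))\bigr)+o(\eps(\delta)).
\end{equation}
This holds pathwise, simultaneously for all $d'$ near $d$. The integral is $O(\eps(\delta)\Xi_n)$, where $\Xi_n=1+\eps(\delta)^{-1}\sum_xw_n(x)|\xi'_{Lx}|$. Since $\eps(x\delta)\lec x^{-1/2}\eps(\delta)$, Theorem~\ref{thm:clt} gives $\Xi_n=O_\PP(1)$.

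It follows that $\wh\vartheta_*/\vartheta_*=1+O(|d-d'|+\delta^{\alpha_*}\Xi_n)$. If $n$ is large and both $|d-d'|$ and $\delta^{\alpha_*}\Xi_n$ are small, the updated value $d''$ therefore satisfies
\[
|d''-d|\le\tfrac13|d'-d|+C\delta^{\alpha_*}\Xi_n.
\]

\emph{The last step.} By induction, $|d^{(I)}-d|\le\De+2C\delta^{\alpha_*}\Xi_n$ with probability tending to one. Using \eqref{step} at $d'=d^{(I)}$ and the second bound in (W2), we obtain
\[
\frac1{\eps(\delta)}\bigl(\vartheta_*(\wh d-d),\ \wh\vartheta_1-\vartheta_1,\ \wh\vartheta_2-\vartheta_2,\ \wh\vartheta_3-\vartheta_3\bigr)^\top=\frac1{\eps(\delta)}\int\xi'_{Lx}\,v_{n,d}(\dd x)+o_\PP(1).
\]
Now expand $\delta^{-\wh d}/b(\wh H)$ and $\delta^{-2\wh d}$ to first order in $\wh d-d=O_\PP(\delta^{\alpha_*})$. The relative remainders are $O_\PP(\delta^{2\alpha_*}\log^2\delta)$. Since $\delta^{1/2}\log\delta=o(\delta^H)$ for $H<\frac12$ and $\delta^{1-H}\log\delta=o(\delta^{3/2-2H})$ for $H>\frac12$, the left-hand side equals $\mathcal Z_n+o_\PP(1)$. All assertions now follow from Theorem~\ref{thm:clt}.
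\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Continuity follows from (W2) and dominated convergence. By Plancherel's identity, for $y\in\R^4$,
\[
y^\top\Sigma(H)y=\int\Bigl(\int\frac{1-\cos x\omega}x\,y^\top v_d(\dd x)\Bigr)^2\mu(\dd\omega),
\]
where $\mu$ has a positive density on $(0,\pi)$. By (W2), (W1) passes to the limit, so $x^{-1}y^\top v_d(\dd x)$ is a finite signed measure on $(0,6]$ with total mass zero. If $y^\top\Sigma(H)y=0$, its cosine transform, which is entire, vanishes. Then $y^\top v_d=0$, and $y=0$ by (W1). The convergence of $\wh\cQ$ follows from \eqref{quart} below and $\De^{\wh H-H}\to1$.
\end{proof}

The main ingredient of Theorem~\ref{thm:lb} is the next proposition, which is proved in Section~\ref{sec:mimic}. We write $\nabla$ for the forward difference of a sequence.

\begin{Proposition}\label{prop:mimic}
Let $m$ be odd, $L=m^3$, $p\in\{1,2\}$, $s>d\vee0$ and $X\ge1$. Let $f\colon(0,\infty)\to\R$ be such that $F(z)=z^df(1/z)$ extends analytically to $\Re z>0$, and
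\begin{equation}\label{fcond}
|F(z)|\lec|z|^{-1/4}\quad(\Re z\ge\tfrac12),\qquad|f^{(l)}(x)|\lec x^{s-l}\quad(\tfrac12\le x\le X,\ l=0,1,2).
\end{equation}
For large $m$, there is a real $1$-periodic trigonometric polynomial $\phi$ with mean zero and $\|\phi\|_\infty+\|\phi'\|_\infty\le m^{46m}$ such that the even sequence with $\chi_0=0$ and $\chi_r=f(r/L)-\int_0^1\phi G_{p,r}$ for $r\ge1$ satisfies
\begin{equation}\label{chi}
|\nabla^l\chi_r|\lec L^{-l}(1+|r|/L)^{s-l},\qquad l=0,1,2,\quad|r|+2\le LX.
\end{equation}
The constants depend only on $d$, $s$ and those in \eqref{fcond}.
\end{Proposition}

We also need a bound for Toeplitz matrices. Let $\Gamma_N$ be the covariance matrix of $N$ consecutive values of standard fractional Gaussian noise with index $H_*$. For an even sequence $\chi$, let $\mathcal T_N(\chi)=(\nabla^2\chi_{i-j-1})_{i,j=1}^N$.

\begin{Lemma}\label{lem:HS}
If $L\le N$ and \eqref{chi} holds with $s<2H_*+\frac12$ and $LX\ge5N$, then, for large $N$,
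\[
\|\Gamma_N^{-1/2}\mathcal T_N(\chi)\Gamma_N^{-1/2}\|_{\mathrm{HS}}\lec N^{1/2}L^{-2H_*-1/2}.
\]
\end{Lemma}

\begin{proof}
The spectral density of the noise is $\gtrsim w(\omega)=|1-e^{\ii\omega}|^{1-2H_*}$. Decreasing $\Gamma_N$ in the Loewner order increases the norm, so we may replace $\Gamma_N$ by the Toeplitz matrix with symbol $w$. Let $P_0,P_1,\dots$ be the orthonormal polynomials of $w$ on the unit circle. We first recall why
\begin{equation}\label{christ}
w(\omega)\sum_{j<N}|P_j(e^{\ii\omega})|^2\lec N,
\end{equation}
following \cite{MN}. The sum is the maximum of $|P(e^{\ii\omega})|^2$ over polynomials of degree less than $N$ with $\int|P|^2w=1$. By reflecting zeros, we may assume that $P$ has none in the open unit disc. For $t=1-1/N$ and $|z_0|\ge1$, we have $|te^{\ii\omega}-z_0|\ge\frac{1+t}2|e^{\ii\omega}-z_0|$. So the modulus of $P(z)(1-z)^{1/2-H_*}$ at $e^{\ii\omega}$ is at most a constant times its modulus at $te^{\ii\omega}$. The latter is $O(N^{1/2})$, because this function has bounded norm in the Hardy space $H^2$. This proves \eqref{christ}.

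Suppose first that $\chi$ has finite support. Then $\mathcal T_N(\chi)$ has symbol $g=-|1-e^{\ii\omega}|^2\wh\chi$, and the normalized matrix is unitarily equivalent to $(\int gP_i\ov{P_j})_{i,j<N}$. By Bessel's inequality, \eqref{christ} and H\"older's inequality, its squared norm is
\[
\lec N\int(g/w)^2=N\int|\wh\chi|^2|1-e^{\ii\omega}|^{2+4H_*}\lec N\|\nabla\chi\|_{\ell^2}^{2-4H_*}\|\nabla^2\chi\|_{\ell^2}^{4H_*}.
\]
In general, only $|r|\le N$ matters. On this range, a smooth dyadic partition of unity splits $\chi$ into even pieces $\chi^j$, $j\ge0$, supported in $|r|\le2^{j+1}L\le4N$, with $|\nabla^l\chi^j|\lec2^{js}(2^jL)^{-l}$. The $j$th piece contributes $\lec N^{1/2}2^{js}(2^jL)^{-2H_*-1/2}$ to the norm. Summing over $j$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose that $\alpha<\alpha_*$. Let $m$ be the largest odd integer below $(\alpha_*-\alpha)\log\De^{-1}/(50\log\log\De^{-1})$, and put $L=m^3$ and $\delta=L\De\asymp\delta_n^*$. With constant coefficients $(c,\lambda,\varpi)$, the variogram $D(r)=\E(Y_{(i+r)\De}-Y_{i\De})^2$ is
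\[
D(r)=\delta\bigl(\vartheta_1x+\vartheta_2x^{1+d}+\vartheta_3x^{1+2d}\bigr),\qquad x=r/L,\quad(\vartheta_1,\vartheta_2,\vartheta_3)=(c,\,b\lambda\delta^d,\,\varpi\delta^{2d}).
\]
We start from $(c,\lambda,\varpi)=(1,\frac12,1)$ and a small constant $\eta>0$.

\emph{The first model.} It has constant coefficients, and exactly one of $d,\vartheta_1,\vartheta_2,\vartheta_3$ is changed. If $k=1$, or $k=3$ and $d>0$, or $k=4$ and $d<0$, we replace $d$ by $d'=d+\eta\delta^{\alpha_*}$. Otherwise we add $\eta\eps(\delta)$ to $\vartheta_{k-1}$. Solving for $(c,\lambda,\varpi)$ shows that all parameters change by $o(1)$ and that the $k$th changes by $\asymp\eta\,\rate_k(\delta,H)$.

The variogram changes by $\eta\delta\eps(\delta)f(r/L)$, where $f(x)$ is $x$, $x^{1+d}$, $x^{1+2d}$ or
\[
\frac1{d'-d}\int_d^{d'}\delta^{-\gamma}\bigl(\vartheta_2x^{1+t}+2\vartheta_3x^{1+2t}\bigr)\log x\,\dd t.
\]
The first bound in \eqref{fcond} holds because $d-1$, $-1$ and $-1-d$ are less than $-\frac12$. We claim that the second holds with $X=5T/\delta$ and some $s\in(d\vee0,2H_*+\frac12)$. The exponent $1$ is used only if $H>\frac14$, the exponent $1+d$ only if $H<\frac12$, and the exponent $1+2d$ only if $\frac12<H<\frac34$. In each case it is less than $2H_*+\frac12$. For the last choice of $f$, we use $\delta x\lec1$ and $x^{d'-d}\lec1$ to see that any $s>1+\gamma$ will do, and $1+\gamma<2H_*+\frac12$.

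\emph{The second model.} Let $p=1$ if $d>0$ and $p=2$ if $d<0$, so that $\gamma=pd$, and take $\phi$ from Proposition~\ref{prop:mimic}. Keep the original parameters, but add
\[
\kappa\,\phi(-t/\De),\qquad\kappa=K_H^p\,\eta\delta\eps(\delta)\De^{-1-\gamma}\lec L^{3/2}\De^{\alpha_*},
\]
to $\lambda_t$ if $p=1$ and to $\varpi_t$ if $p=2$. The supremum and the $\alpha$-H\"older seminorm of this perturbation are $\lec L^{3/2}m^{46m}\De^{\alpha_*-\alpha}$, which tends to zero by the choice of $m$. So both models belong to $\cP_\alpha$ for large $n$. As $\phi$ has mean zero, $\Theta_T$ changes only by $O(\De)$. The sampled increments remain stationary, and the variogram changes by
\[
\kappa K_H^{-p}\De^{1+\gamma}\int_0^1\phi G_{p,r}=\eta\delta\eps(\delta)\int_0^1\phi G_{p,r}.
\]

\emph{The distance.} The covariance matrices $\Sigma_1,\Sigma_2$ of the increments in the two models thus differ by $\frac12\eta\delta\eps(\delta)\mathcal T_N(\chi)$. In the first model, $c\varpi-\lambda^2$ is bounded away from zero. Splitting off the part of $\sigma$ orthogonal to $\rho$ (if $d>0$), or of $\rho$ orthogonal to $\sigma$ (if $d<0$), gives an independent summand of $Y$ and shows that $\Sigma_1\gtrsim\De^{2H_*}\Gamma_N$. By Lemma~\ref{lem:HS},
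\[
\|\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}\|_{\mathrm{HS}}\lec\eta\,\delta^{2H_*+1/2}\De^{-2H_*}N^{1/2}L^{-2H_*-1/2}\lec\eta.
\]
Since $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, the Kullback--Leibler divergence is $\lec\eta^2$ for small $\eta$. Pinsker's inequality finishes the proof in this case.

If $\alpha\ge\alpha_*$, the same argument applies with $L=1$ and $\phi=0$, since \eqref{chi} then follows directly from \eqref{fcond}.
\end{proof}

\section{Proof of Proposition \ref{prop:w}}\label{sec:w}

A nontrivial linear combination of the entries of $\psi_d$ is an exponential polynomial of order five in $\log x$, so it has at most four positive zeros. In the plain design, the matrix $(\psi_d(2),\dots,\psi_d(6))$ is therefore invertible, and the proposition follows. From now on we consider the robust design. All estimates are locally uniform in $d$.

\begin{Lemma}\label{lem:lag}
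For $z\in\cI$ and $y\in\mathbb C$, we have $|\ell_z(y)|\lec z^2e^{4\sqrt{|y|}}$. For large $n$, the measure $v^0_{n,d}$ is well defined and satisfies (W2).
\end{Lemma}

\begin{proof}
We have $\ell_z(y)=\prod_{z'\ne z}(1-yz')\,z/(z-z')$. Since $x_k\le\frac{61}{60}k^{-2}$, the product formula for $\sinh$ gives $\prod_{z'}(1+|y|z')\lec e^{4\sqrt{|y|}}$. Next, $0\le x_i-i^{-2}\le1/L$, and $|i^{-2}-k^{-2}|\ge1/(i^2m)$ for $k\ne i$. Rounding therefore changes $i^{-2}$ and $|i^{-2}-k^{-2}|$ by relative amounts of at most $i^2/(60m^2)$. Hence
\[
\prod_{k\ne i}\frac{x_i}{|x_i-x_k|}\le e^{i^2/(20m)}\prod_{k\ne i}\frac{k^2}{|k^2-i^2|}=2e^{i^2/(20m)}\prod_{l=1}^i\Bigl(1-\frac i{m+l}\Bigr)\le2.
\]
The nodes $\frac12$ and $\frac13$ contribute a further factor $O(x_i^2)$. For $z\in\{\frac12,\frac13\}$, the product $\prod_{z'\ne z}z/|z-z'|$ is bounded because $z$ is separated from the other nodes and $\sum_kx_k\lec1$. This proves the bound.

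For each fixed $i$, and for the two extra nodes, the products converge locally uniformly in $y$ as $m\to\infty$. Since $|\psi_d(z)|+|\partial_d\psi_d(z)|\lec z^{-3/2}$, dominated convergence shows that
\[
\mathcal R_d\psi_d(x)\to\psi_d(x)-x^{d-1}\Psi_d(1/x)
\]
uniformly on $[2,6]$, where $\Psi_d$ is entire. It also shows that $\partial_d\mathcal R_d\psi_d$ is bounded there. If a linear combination of the five limits vanished on $[2,6]$, then the corresponding combination of
\[
y^{d-1-\gamma}\log y,\qquad y^{d-1},\qquad y^{-1},\qquad y^{-1-d},\qquad y^d
\]
would extend to an entire function. The last four exponents are distinct, and none is a nonnegative integer, so the combination is trivial. The normalized Gram matrix of the regression thus has a positive definite limit. Now (W2) follows from the least squares formula, since $z^{3-d}(1+|\log z|)\lec z^{5/2}$ and since $\mathcal R_df$ converges uniformly on $[2,6]$ for every $f\in C[0,6]$.
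\end{proof}

Put $M=[m^{1/5}]$ and $J=m/2$, and note that $M\log m=o(m)$. For a complex polynomial $P(\zeta)=\sum_{i<4M}P_i\zeta^i$, let
\[
|P|=\max_i|P_i|,\qquad P^\sharp(\zeta)=\sum_{i<4M}\frac{\Gamma(J-i+d+1)}{(J-i)!}P_i\zeta^i.
\]

\begin{Lemma}\label{lem:herm}
We have $|P|\le e^{o(m)}\max_{0<|k|\le M}\bigl(|P(\zeta_k)|+|P^\sharp(\zeta_k)|\bigr)$.
\end{Lemma}

\begin{proof}
We compare with Hermite interpolation. Let $q(\zeta)=\prod_{0<|k|\le M}(\zeta-\zeta_k)$ and
\[
\|P\|_*=\max_{0<|k|\le M}\frac{|P(\zeta_k)|+|P'(\zeta_k)|}{|q'(\zeta_k)|^2}.
\]
Since $|q''(\zeta_k)/q'(\zeta_k)|\le M$, the partial fraction coefficients of $P/q^2$ are $O(M\|P\|_*)$. Hence
\begin{equation}\label{pf}
|P(\zeta)|\lec M^2|q(\zeta)|^2\|P\|_*\qquad\text{if }\min_k|\zeta-\zeta_k|\ge1.
\end{equation}
On the circle $|\zeta-\zeta_k|=1$, we have $|q(\zeta)/q'(\zeta_k)|\le\prod_{l\ne k}(1+\frac1{2\pi|k-l|})\lec M^{1/2}$. Cauchy's estimate gives $|P^{(l)}(\zeta_k)|\lec l!\,M^3|q'(\zeta_k)|^2\|P\|_*$.

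The Chu--Vandermonde identity, applied to each monomial, yields
\[
\frac{J!}{\Gamma(J+d+1)}P^\sharp(\zeta)=\sum_{l<4M}(-1)^l\binom dl\frac{\zeta^lP^{(l)}(\zeta)}{(J+d)(J+d-1)\cdots(J+d-l+1)}.
\]
We solve this for $P'(\zeta_k)$. Writing $D$ for the maximum in the lemma and using $|\binom dl|\le|d|$ for $l\ge1$ and $|q'(\zeta_k)|\ge1$, we get
\[
\|P\|_*\lec m^2D+M^3\|P\|_*\sum_{2\le l<4M}l!\Bigl(\frac{4\pi M}J\Bigr)^{l-1}\lec m^2D+\frac{M^4}J\|P\|_*.
\]
As $M^4/J\to0$, we conclude that $\|P\|_*\lec m^2D$. Finally, \eqref{pf} on the unit circle gives $|P|\lec M^2(1+2\pi M)^{4M}\|P\|_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:w}]
Let $f_{p,k}(x)=x^{d-1}E_p(1/(\zeta_kLx))$. The function in (W3) has Fourier coefficients $-2\zeta_k^{-1-\beta_p}L^{d-1}v_{n,d}(f_{p,k})$. Since $\beta_p>-\frac12$, (W3) follows once we have
\begin{equation}\label{goal}
\sup_{k\ne0}|v_{n,d}(f_{p,k})|\lec\De.
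\end{equation}
On $\cI\cup\cJ$, we have $Lx\ge60m$ and $x^{d-1}\le m^3$. By \eqref{tay}, Stirling's formula and $60e\sqrt{2\pi}>400$,
\begin{equation}\label{ftay}
f_{p,k}(x)=\sum_{j<m}e_{p,j}(\zeta_kL)^{-j}x^{d-1-j}+O\bigl(400^{-m}|\zeta_k|^{-J}\bigr).
\end{equation}
In particular, $|\zeta_k^Jv^0_{n,d}(f_{p,k})|\lec400^{-m}$.

For $j\le m+1$, let $\mu_j(f)$ be the coefficient of $y^j$ in $\sum_{z\in\cI}\ell_z(y)z^{1-d}f(z)$. Then $\mu_j(x^{d-1-j'})=\mathbf 1_{\{j=j'\}}$ for $j'\le m+1$. Lemma~\ref{lem:lag} and Cauchy's estimate on $|y|=j^2/4$ show that $\mu_j$ has total variation $\|\mu_j\|\lec(2e/j)^{2j}$ for $j\ge1$. For $P$ as above, define
\[
\wt\mu_P=\sum_{J-4M<j\le J}\frac{P_{J-j}L^j}{j!\binom dj}\,\mu_j,\qquad\mu_P=\wt\mu_P-\wt\mu_P(\psi_d^\top)\,v^0_{n,d}.
\]
Then $\mu_P(\psi_d)=0$, and $\mu_P$ agrees with $\wt\mu_P$ on the powers in \eqref{ftay}. For large $m$,
\[
\|\mu_P\|\le e^{o(m)}\frac{L^J(2e/J)^{2J}}{J!}|P|=e^{o(m)}(1920e^3)^{m/2}|P|\le200^m|P|.
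\]
By \eqref{ftay}, uniformly in $k\ne0$,
\begin{equation}\label{muP}
\zeta_k^J\mu_P(f_{1,k})=P(\zeta_k)+O(2^{-m}|P|),\qquad\zeta_k^J\mu_P(f_{2,k})=P^\sharp(\zeta_k)+O(2^{-m}|P|).
\end{equation}

Let $v^0$ be one of the first four coordinates of $v^0_{n,d}$, and consider the $4M$ linear equations
\begin{equation}\label{system}
\mu_P(f_{p,k})=v^0(f_{p,k}),\qquad p=1,2,\quad0<|k|\le M,
\end{equation}
for the $4M$ coefficients of $P$. By \eqref{muP} and Lemma~\ref{lem:herm}, they have a unique solution for large $m$, and $|P|\le e^{o(m)}400^{-m}$. The solution is continuous in $d$. We define the corresponding coordinate of $v_{n,d}$ as $v^0-\Re\mu_P$.

Property (W1) holds because $\mu_P(\psi_d)=0$. Property (W2) is inherited from $v^0_{n,d}$, because $\|\mu_P\|\le e^{o(m)}2^{-m}$ while $w_n\gtrsim m^{-5}$. Since $f_{p,-k}=\ov{f_{p,k}}$, the measure $\Re\mu_P$ also satisfies \eqref{system}, so $v_{n,d}(f_{p,k})=0$ for $0<|k|\le M$. For $|k|>M$, \eqref{muP} gives
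\[
|v_{n,d}(f_{p,k})|\lec|\zeta_k|^{4M-J}\le|k|^{-m/3}\le m^{-m/15}.
\]
By \eqref{design}, $m\log m\sim20\log\De^{-1}$, and \eqref{goal} follows.
\end{proof}

\section{Proof of Proposition \ref{prop:mimic}}\label{sec:mimic}

We first approximate $f(x)$ by $x^dP(1/x)$ for a polynomial $P$, and then realize this function as an aliasing term.

\subsection*{Step 1: Polynomial approximation}

With $T_m$ the Chebyshev polynomial, let
\[
Z(y)=\Bigl(\frac{T_m(\sqrt y/m)}{\sqrt y}\Bigr)^{10}\prod_{r=1}^{4m+2}\Bigl(1-\frac{ry}L\Bigr).
\]
As $m$ is odd, $Z$ is a polynomial of degree less than $9m$ with $Z(0)=1$. Its zeros are $m^2\sin^2(k\pi/m)\ge4k^2$ for $1\le k<m/2$, and the points $L/r$. They lie in $[1,\infty)$, and the sum of their reciprocals is bounded. Hence $|Z(y)|\le e^{C|y|}$ on $\mathbb C$, and $|Z(z)|\gtrsim1$ on the line $\Re z=\frac12$.

On $0\le t\le m/2$, the function $T_m(t/m)=\pm\sin(m\arcsin(t/m))$ and its first two derivatives are bounded. On $0\le y\le m^2/4$, each factor $1-ry/L$ has modulus at most one, and $\sum_rr/L\lec1$. Therefore
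\begin{equation}\label{Zb}
|Z^{(l)}(y)|\lec y^{-5},\qquad1\le y\le m^2/4,\quad l=0,1,2.
\end{equation}

Let $P$ be the interpolant of $F$ at the zeros of $Z$, given by Hermite's formula
\[
P(y)=\frac1{2\pi\ii}\int_{\frac12-\ii\infty}^{\frac12+\ii\infty}\frac{Z(z)-Z(y)}{Z(z)(y-z)}F(z)\,\dd z.
\]
This is a real polynomial of degree less than $9m$. For complex $|y|\le3$, the integrand is $O(|z|^{-5/4})$. So the coefficients of $P$ are bounded, and so are $P$, $P'$ and $P''$ on $[0,2]$. For $y\ge1$, Cauchy's formula gives
\[
F(y)-P(y)=\frac{Z(y)}{2\pi\ii}\int_{\frac12-\ii\infty}^{\frac12+\ii\infty}\frac{F(z)\,\dd z}{Z(z)(y-z)}.
\]
The last integral and its first two derivatives in $y$ are bounded, because $|y-z|\ge|z|$.

Put $\wt f(x)=f(x)-x^dP(1/x)=x^d(F-P)(1/x)$. On $[\frac12,X]$, we have $|\wt f^{(l)}(x)|\lec x^{s-l}$ since $s>d$. On $[4m/L,1]$, the function $\wt f$ and its first two derivatives are bounded, by \eqref{Zb} and $\frac{\dd}{\dd x}=-y^2\frac{\dd}{\dd y}$. Finally, $\wt f(r/L)=0$ for $1\le r\le4m+2$. Hence the even sequence $\wt f(|r|/L)$, with value $0$ at $r=0$, satisfies \eqref{chi}.

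\subsection*{Step 2: Realization by a periodic function}

Write $(r/L)^dP(L/r)=\sum_{j<9m}b_jr^{d-j}$, so that $|b_j|\lec m^{27m}$, and set $b_j=0$ for $j\ge9m$. Let $J=46m$ and $k_i=m(J+i)$ for $0\le i\le J$. We claim that there are complex numbers $c_i$ with
\begin{equation}\label{mom}
\sum_ic_i\zeta_{k_i}^{-j}=\frac{b_j}{e_{p,j}}\quad(0\le j<J),\qquad\sum_ic_i\zeta_{k_i}^{-d}=0,\qquad\sum_i|c_i|\le C^mm^{45m}.
\end{equation}
Put $t_i=J/(J+i)\in[\frac12,1]$, so that $\zeta_{k_i}^{-1}=t_i/\zeta_{k_0}$ with $|\zeta_{k_0}|\lec m^2$. The first $J$ equations prescribe values of modulus at most $C^mm^{45m}$ for $\sum_ic_it_i^j$. Since $|t_i-t_l|\ge|i-l|/(4J)$, we have $\prod_{l\ne i}|t_i-t_l|\ge(8e)^{-J}$. Lagrange's formula therefore gives a solution of the required size. The $J$th divided difference at $t_0,\dots,t_J$ has weights of modulus at most $(8e)^J$ and annihilates $t^j$ for $j<J$. By the mean value theorem, its value on $t^d$ has modulus at least $|\binom dJ|\gtrsim J^{-3/2}$. Subtracting a suitable multiple of it proves \eqref{mom}.

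Now let
\[
\phi(u)=-\frac12\Re\sum_{i=0}^Jc_i\zeta_{k_i}^{1+\beta_p}e^{2\pi\ii k_iu}.
\]
Then $\|\phi\|_\infty+\|\phi'\|_\infty\le m^{46m}$ for large $m$. By \eqref{four}, \eqref{tay} and \eqref{mom}, for all $r\ge1$,
\[
\Bigl|\int_0^1\phi G_{p,r}-\sum_jb_jr^{d-j}\Bigr|\le C^mm^{45m}\,r^d\,\frac{(J+1)!}{(mJr)^J}\le L^{-2}r^{-2}
\]
if $m$ is large. A sequence of this size satisfies \eqref{chi} because $s>0$. Together with Step~1, this proves the proposition.\qed

\appendix
\section{Proof of Lemma \ref{lem:G} and Theorem \ref{thm:clt}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
For $\Re\zeta>0$, we have $\int_0^\infty t^{\beta_p}(t+r)^de^{-\zeta t}\,\dd t=\zeta^{-1-\beta_p}r^dE_p(1/(r\zeta))$, by scaling for real $\zeta$ and then by analytic continuation. Consequently,
\begin{align*}
2\int_0^rt^de^{-\zeta t}\,\dd t&=2\Gamma(1+d)\zeta^{-1-d}-2e^{-\zeta r}\zeta^{-1}r^dE_1(1/(r\zeta)),\\
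\int_0^\infty g_r(t)^2e^{-\zeta t}\,\dd t&=(1+e^{-\zeta r})\Gamma(1+2d)\zeta^{-1-2d}-2e^{-\zeta r}\zeta^{-1-d}r^dE_2(1/(r\zeta)).
\end{align*}
Letting $\zeta\to\zeta_k$ gives \eqref{four}. For $\Re w\ge0$, Taylor's formula gives $|(1+w)^d-\sum_{j<J}\binom djw^j|\le|w|^J$, which implies \eqref{tay}.

The Fourier coefficients of $\wt G^d_{p,r}$ are $O(|k|^{-1-\beta_p}r^d)$, and differentiation in $d$ costs a factor $O(1+\log|k|+\log r)$. As $\beta_p>-\frac12$, Parseval's identity gives the last two bounds in \eqref{Gb}. The integrable function $\ov G_{p,r}-\wt G^d_{p,r}$ has Fourier coefficients that do not depend on $r$. Taking $r=1$ bounds its norm.
\end{proof}

We turn to Theorem~\ref{thm:clt}. The function $\ov G_{p,r}(u_s)$ integrates to zero over each sampling interval. On each complete interval in \eqref{alias}, we may therefore subtract from $\lambda_s$ and $\varpi_s$ their values at the left endpoint. Together with \eqref{hold}, this bounds the expectation of $|A_r|$ on the event $\{\sup_{[0,T]}|\sigma|\vee|\rho|\le R'\}$ by $C_{R'}\De^{\gamma+\alpha}$. This proves both assertions on $A_r$.

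For the rest, localization allows us to assume \eqref{bdd}. Put $h=r\De$, $(H_1,H_2)=(\frac12,H)$, $\dd M^1=\sigma\cdot\dd B$, $\dd M^2=\rho\cdot\dd B$ and
\[
k^1_i(s)=\mathbf 1_{(i\De-h,i\De]}(s),\qquad k_i^2(s)=K_H^{-1}g_h(i\De-s),\qquad S_r^{pq}=\frac1r\sum_{i=r}^Nk_i^p\otimes k_i^q.
\]
Let $X=Y-Y_0-\int_0^\cdot a_s\,\dd s$. Its increments are $X_{i\De}-X_{i\De-h}=\sum_p\int k_i^p\,\dd M^p$. By It\^o's formula, the statistic $U_r$ computed from $X$ is
\begin{equation}\label{ito}
U_r(X)=\frac1r\sum_{i=r}^N\int|k_i^1\sigma+k_i^2\rho|^2\,\dd s+2\sum_{p,q}\iint_{s'<s}S_r^{pq}(s',s)\,\dd M^p_{s'}\,\dd M^q_s.
\end{equation}

\subsection*{Step 1: The compensator}

If we sum over $i\in\mathbb Z$ and integrate over $[0,T]$, the first term in \eqref{ito} becomes exactly $C_T+b\Lambda_Th^d+\Pi_Th^{2d}+A_r$. We have $\int_x^\infty g_h^2\lec h^{2H}(1+x/h)^{2H-2}$ for $x\ge0$, and $g_h(x)^2\lec h^2x^{2H-3}$ for $x\ge2h$. We use the first bound for $i\De\le2T$ and the second for $i\De>2T$. For $p=1,2$ and $t\in[0,T]$, this gives
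\begin{equation}\label{edge}
\frac1r\sum_{t<i\De\le T}\int_{-\infty}^t(k_i^p)^2+\frac1r\sum_{i\notin[r,N]}\int_0^T(k_i^p)^2\lec h^{2H}+h\lec h^{2H_*}.
\end{equation}
The change therefore costs $O(h^{2H_*})=O(h^{1/2}\eps(h))$.

\subsection*{Step 2: The double integrals}

The Gram matrix of $(k_i^p)_i$ has entries $O(h^{2H_p}(1+|i-j|/r)^{2H_p-2})$, and for $p=1$ they vanish if $|i-j|\ge r$. Hence
\[
\|S_r^{pp}\|_2^2=\frac1{r^2}\sum_{i,j}\langle k_i^p,k_j^p\rangle^2\lec h^{4H_p-1}\int_0^{T/h}(1+t)^{4H_p-4}\,\dd t,\qquad\|S_r^{pq}\|_2^2\le\|S_r^{pp}\|_2\|S_r^{qq}\|_2.
\]
Call $p$ dominant if $H_p=H_*$, and write $k_i$ and $S_r$ for the corresponding $k_i^p$ and $S_r^{pp}$. Then $\|S_r\|_2\lec\eps(h)$, and the other three kernels have norm $o(\eps(h))$ as $h\to0$. By It\^o's isometry, the same bounds hold for the double integrals in $L^2$. Taking row sums also shows that
\begin{equation}\label{op}
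\text{the Gram matrix of $(k_i)_i$ has operator norm }O(rh^{2H_*}).
\end{equation}

\subsection*{Step 3: The drift}

We have $\E U_r(X)\lec h^{2H_*-1}$ and $U_r(\int a)\le h\int_0^Ta_s^2\,\dd s$. By the Cauchy--Schwarz inequality, the cross term between the drift and $X$ has $L^1$ norm $\lec h^{H_*}(\E\int_0^Ta_s^2\,\dd s)^{1/2}$. As $h^{H_*}\lec\eps(h)$, this completes Part 1.

For a fixed model, the drift contributes $o(\eps(h))$ in $L^1$. This is clear if $H<\frac12$. If $H>\frac12$, the last bound allows us to approximate $a$ in $L^2(\PP\otimes\dd s)$ by processes, not necessarily adapted, whose paths are bounded in $C^1$ by a constant. For these, summation by parts bounds the cross term by $Ch\sup_{t\le T}\E|X_t|=O(h)$.

\subsection*{Step 4: The central limit theorem}

Let $S^n=\int S_{Lx}\,v_n(\dd x)$. By the Cram\'er--Wold device, we may take $v_n$ scalar. Since $\eps(x\delta)\lec x^{-1/2}\eps(\delta)$, all the bounds above can be integrated against $|v_n|$. Only the dominant double integral with kernel $S^n$ remains.

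Fix a partition of $(0,T]$ into intervals $I_j=(t_j,t_{j+1}]$. Let $S_{r,j}$ and $S^n_j$ be the parts of $S_r$ and $S^n$ coming from $i\De\in I_j$. By \eqref{op} and \eqref{edge}, $\|S_{r,j}(1-\mathbf 1_{I_j^2})\|_2^2\lec h^{4H_*}=h\eps(h)^2$. Hence
\begin{equation}\label{block}
\Bigl\|S^n-\sum_jS^n_j\mathbf 1_{I_j^2}\Bigr\|_2=o(\eps(\delta)).
\end{equation}
In particular, negative times are negligible. On $[0,T]$, the dominant martingale is $\int\nu\,\dd W$ for a scalar Brownian motion $W$, by L\'evy's theorem. So we must study
\[
\mathbb J_n(\nu)=\frac2{\eps(\delta)}\iint_{0<s'<s<T}S^n(s',s)\nu_{s'}\nu_s\,\dd W_{s'}\,\dd W_s.
\]

By \eqref{op}, for $s\in[0,T]$,
\[
\int S_r(s',s)^2\,\dd s'\lec\frac{h^{2H_*}}r\sum_ik_i(s)^2\lec\eps(h)^2G_r(u_s),
\]
where $G_r=1$ if $H>\frac12$ and $G_r=r^{-2H}G_{2,r}$ if $H<\frac12$. The family $(G_r)$ is uniformly integrable by Lemma~\ref{lem:G}. By Minkowski's and Jensen's inequalities, the functions $q_n(s)=\eps(\delta)^{-2}\int S^n(s',s)^2\,\dd s'$ are then uniformly integrable on $[0,T]$. For predictable $\nu'$ bounded by $R$, the Burkholder--Davis--Gundy inequality and the symmetry of $S^n$ give
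\[
\E|\mathbb J_n(\nu)-\mathbb J_n(\nu')|^2\lec\int_0^Tq_n(s)\bigl(\E|\nu_s-\nu'_s|^4\bigr)^{1/2}\dd s.
\]
This is small uniformly in $n$ if $\nu'$ is close to $\nu$ in $L^2(\PP\otimes\dd s)$. By the density of simple processes, we may thus assume that $\nu=\sum_j\nu^j\mathbf 1_{I_j}$, with $\nu^j$ bounded and measurable at time $t_j$.

By \eqref{block}, $\mathbb J_n(\nu)=\sum_j(\nu^j)^2V_{n,j}+o_\PP(1)$, where $V_{n,j}$ is the double Wiener--It\^o integral of $S^n_j\mathbf 1_{I_j^2}/\eps(\delta)$. By \eqref{op}, these kernels have operator norm $O(\delta^{1/2})$. Moreover,
\[
\frac{\langle S_{Lx,j},S_{Lx',j}\rangle}{\eps(\delta)^2}=\frac{\De}{xx'L}\sum_{i,i'}\varrho_{x,x'}\Bigl(\frac{i-i'}L\Bigr)^2,
\]
where the sum is over $i\ge Lx$ and $i'\ge Lx'$ with $i\De,i'\De\in I_j$. The function $\varrho$ is jointly continuous, and $\varrho_{x,x'}(t)^2\lec(1+|t|)^{-2}$. So the right-hand side differs from $|I_j|(xx')^{-1}\int\varrho_{x,x'}^2$ by $o(1)$, uniformly for $x,x'$ bounded away from zero (with a sum in place of the integral if $L\equiv1$). The region $x\le\eta$ contributes $O(\eta)$ to $\|S^n_j\|_2/\eps(\delta)$. Hence $\operatorname{Var}V_{n,j}\to|I_j|\Sigma_v$.

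We now use the following form of the fourth moment theorem \cite{NP,PT}. A vector of double Wiener--It\^o integrals whose covariance matrix converges, and whose kernels tend to zero in operator norm, converges jointly with any finite family of Wiener integrals to a centered Gaussian vector independent of that family. Since the $V_{n,j}$ are functionals of $W$, their convergence is therefore stable on the whole space, with a limit independent of it. As the $V_{n,j}$ are independent for different $j$, Part 2 follows.\qed

\subsection*{Quarticity}

The same reduction shows that, under (A),
\begin{equation}\label{quart}
\De^{1-4H_*}\sum_{i=1}^N(Y_{i\De}-Y_{(i-1)\De})^4\stackrel{\PP}{\longrightarrow}3\cQ_T.
\end{equation}
Indeed, the fourth root of the left-hand side is a seminorm in $Y$. Under \eqref{bdd}, it tends to zero in probability for the drift and for the nondominant component. With $r=1$, we have $\E(\int k_i\nu\,\dd W)^4\lec\De^{2H_*}\int k_i^2\,\E\nu^4$, and likewise for integrals against $B$. By \eqref{edge}, negative times are negligible. Replacing $\nu$ by $\nu'$ on $[0,T]$ causes an error whose fourth moment in the seminorm is $\lec\int_0^TG_1(u_s)\E|\nu_s-\nu'_s|^4\,\dd s$. So we may take $\nu$ simple. For $i\De\in I_j$, \eqref{edge} then allows us to replace the increment by $\nu^j\int k_i\,\dd W$, with $W$ extended to $\R$. The ergodic theorem for fractional Gaussian noise gives \eqref{quart}.

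\end{document}
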